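\documentclass[11pt,a4paper]{amsart}

\usepackage{amsmath,amssymb,mathtools}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Qad}{Q^{\text{ad}}}
\newcommand{\dx}{\,\mathrm{d}x}
\newcommand{\wto}{\rightharpoonup}

\begin{document}

\title[Coefficient Control without H-Convergence]{Coefficient Control of an Obstacle Problem without H-Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give an elementary proof of the theorem of Hehl, Khimin, Neitzel, Simon, Wick, and Wollner on the existence of optimal matrix coefficients for an obstacle problem. As in their work, the obstacle is a positive constant, the load is square integrable, and the objective is the sum of a weakly lower semicontinuous state cost, bounded from below, and the squared $L^2$-norm of the coefficient. In place of an H-limit, we use an explicit matrix that maps the weak limit of the gradients to the weak limit of the fluxes. The proof works on every bounded open set. It also shows that minimizing sequences have strongly convergent subsequences. In dimension at most three and for a continuous state cost, the same holds for global minimizers of a penalized problem as the penalty parameter tends to infinity.
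\end{abstract}

\maketitle

\section{Introduction}
This note is concerned with the coefficient control problem
\begin{equation}\label{eq:P}\tag{P}
  \begin{aligned}
    \min &\;J(q,u) = j(u)+\frac{\alpha}{2}\|q\|^2\\
    &\text{s.t.}\;\left\{
      \begin{aligned}
        (q \nabla u, \nabla (v-u)) &\ge (f,v-u) &  \forall v &\in K,\\
        u & \in K, &  q &\in \Qad,
      \end{aligned}
    \right.
  \end{aligned}
\end{equation}
on a bounded open set $\Omega\subset\R^d$. The control $q$ is a symmetric matrix field with eigenvalues between two positive constants $q_{\min}$ and $q_{\max}$, and the state $u\in H^1_0(\Omega)$ lies below a constant obstacle $\psi>0$. The load $f$ belongs to $L^2(\Omega)$, $\alpha$ is positive, and $j$ is weakly lower semicontinuous and bounded from below. For the theory of the state problem with fixed $q$, we refer to~\cite{KS,Rodrigues}.

Existence of a minimizer is not a routine matter, since along a minimizing sequence both factors of the flux $q_k\nabla u_k$ are at first only known to converge weakly. The customary remedy is H-convergence, see~\cite{MuratTartar,Allaire}. It was applied to free-material optimization in~\cite{HKLS} and to the identification of diffusion matrices in~\cite{DH}. For~\eqref{eq:P}, existence was established by Hehl, Khimin, Neitzel, Simon, Wick, and Wollner in~\cite[Theorem~2.2]{HKNSWW}. Their proof rests on three results: the H-compactness of $\Qad$~\cite[Theorem~1.2.16]{Allaire}, the lower semicontinuity of the $L^2$-norm under H-convergence~\cite[Lemma~2.1]{DH}, and an $L^2$-estimate for the multiplier of the obstacle problem~\cite[Chapter~5, Proposition~2.2]{Rodrigues}. The later article~\cite{SW} relies on this proof, and obtains strong convergence of regularized controls from H-convergence by a bootstrapping argument.

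The contribution of this note is a proof of the existence theorem that invokes none of these three results. An H-limit describes the limiting flux for all loads at once, whereas~\eqref{eq:P} involves a single state. It therefore suffices to find one admissible matrix field that maps $\nabla u$ to $\sigma$, where $u$ and $\sigma$ are the weak limits of the states and the fluxes, and that is not more expensive than the weak limit of the controls. We show that
\[
  q=q_{\min}I+\frac{\tau\otimes\tau}{\tau\cdot\nabla u},
  \qquad \tau=\sigma-q_{\min}\nabla u,
\]
is such a field, with the quotient read as zero where its denominator vanishes. The verification amounts to taking the discriminant of a nonnegative quadratic polynomial. No oscillating test functions, correctors, or auxiliary boundary value problems are constructed, and no multiplier appears.

Several ingredients have a history. That only the action of the coefficient on one vector matters for a single state equation is an idea from optimal design, due to Raitums~\cite{Raitums78} and Tartar~\cite{Tartar}; see also~\cite{Pedregal}, and~\cite{Raitums83} for early work on existence for linear equations. Our limit passage in the energy density is the elementary case of the div-curl lemma of Murat and Tartar~\cite{Murat}. The quadratic inequality we use is the one that, applied to correctors, bounds an H-limit by the weak limit of the coefficients, cf.~\cite[Section~1.3]{Allaire}. The formula for $q$ is the symmetric rank-one update of quasi-Newton methods~\cite[Section~6.2]{NW}. Finally, Lemma~\ref{lem:flux} is a weak form of the Lewy--Stampacchia estimate, cf.~\cite[Chapter~5]{Rodrigues}. What we add is the combination of these ideas into a direct proof for~\eqref{eq:P}. Each of them is proved below in the form in which it is needed.

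We proceed as follows. Section~\ref{sec:existence} fixes the setting and contains the complete proof of the existence theorem. In Section~\ref{sec:strong}, we draw further conclusions from the same construction, concerning strong convergence, the form of optimal controls, and the regularization used in~\cite{HKNSWW}. Section~\ref{sec:outlook} comments on the scope of the method.

\section{Setting and Existence of Minimizers}\label{sec:existence}
After listing the assumptions, we prove two lemmas and deduce from them that~\eqref{eq:P} is solvable.

\subsection{Data and Notation}
Let $\Omega\subset\R^d$, $d\ge1$, be bounded and open. We set $U:=H^1_0(\Omega)$ and $Q:=L^2(\Omega;\R^{d\times d}_{\text{sym}})$. The symbols $(\cdot,\cdot)$ and $\|\cdot\|$ stand for the inner product and norm of $L^2$, with the Frobenius product for matrices, and $A\preccurlyeq B$ means that $B-A$ is positive semidefinite. Given real numbers $0<q_{\min}<q_{\max}$ and $\psi>0$, we put
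\begin{align*}
  \Qad&:=\{q\in Q\,|\,q_{\min}I\preccurlyeq q\preccurlyeq q_{\max}I\text{ a.e.}\},\\
  K&:=\{u\in U\,|\,u\le\psi\text{ a.e.}\}.
\end{align*}
Both sets are convex and closed, hence weakly closed. Further, let $f\in L^2(\Omega)$ and $\alpha>0$, and let $j\colon U\to\R$ be weakly sequentially lower semicontinuous and bounded from below. These are the assumptions of~\cite{HKNSWW}, except that we do not need $d\le3$, regularity of $\partial\Omega$, or differentiability of $j$.

For $q\in\Qad$, the variational inequality
\begin{equation}\label{eq:VI}
  u\in K,\qquad (q\nabla u,\nabla(v-u))\ge(f,v-u)\quad\forall v\in K
\end{equation}
has exactly one solution $u=S(q)$, namely the minimizer of $\frac12(q\nabla v,\nabla v)-(f,v)$ over $K$. From the theory of Sobolev spaces, we use the Poincar\'e inequality, the compactness of the embedding $U\subset L^2(\Omega)$, and the truncation rule, see, e.g.,~\cite[Section~7.4]{GT}: if $w\in U$, then $\min(w,\psi)\in U$, its gradient is $\nabla w$ on $\{w<\psi\}$ and zero elsewhere, and $\nabla w=0$ a.e.\ on $\{w=\psi\}$.

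\subsection{Construction of a Limit Coefficient}
We begin with an estimate for the flux that is uniform in the control.

\begin{lemma}\label{lem:flux}
  For $q\in\Qad$ and $u=S(q)$, we have
  \[
    |(q\nabla u,\nabla\varphi)|\le\|f\|\,\|\varphi\|\quad\forall\varphi\in U.
  \]
\end{lemma}
\begin{proof}
  For $t>0$, let $v:=\min(u-t\varphi,\psi)\in K$ and $A_t:=\{u-t\varphi<\psi\}$. Since $u\le\psi$, we have $|u-v|\le t|\varphi|$. The gradient of $u-v$ is $t\nabla\varphi$ on $A_t$ and $\nabla u$ elsewhere. Hence $q\nabla u\cdot\nabla u\ge0$ and~\eqref{eq:VI} give
  \[
    t\int_{A_t}q\nabla u\cdot\nabla\varphi\dx
    \le(q\nabla u,\nabla(u-v))\le(f,u-v)\le t\|f\|\,\|\varphi\|.
  \]
  Divide by $t$ and let $t\downarrow0$. Almost every point of $\{u<\psi\}$ belongs to $A_t$ for all small $t$, and $\nabla u=0$ a.e.\ on $\{u=\psi\}$. By dominated convergence, the integral thus tends to $(q\nabla u,\nabla\varphi)$. The same bound holds for $-\varphi$.
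\end{proof}

The next lemma takes the place of both H-compactness and lower semicontinuity under H-convergence.

\begin{lemma}\label{lem:limit}
  Let $q_k\in\Qad$ and $u_k\in U$ satisfy, with a constant $C$ independent of $k$,
  \begin{equation}\label{eq:bound}
    |(q_k\nabla u_k,\nabla\varphi)|\le C\|\varphi\|\quad\forall\varphi\in U.
  \end{equation}
  Then there are $q\in\Qad$ and $u\in U$ such that, along a subsequence, $u_k\wto u$ in $U$,
  \begin{equation}\label{eq:conv}
    q_k\nabla u_k\wto q\nabla u\text{ in }L^2(\Omega;\R^d),\qquad
    (q_k\nabla u_k,\nabla u_k)\to(q\nabla u,\nabla u),
  \end{equation}
  and
  \begin{equation}\label{eq:norm}
    \|q\|^2\le\lim_{k\to\infty}(q,q_k),\qquad\text{hence}\qquad
    \|q\|\le\liminf_{k\to\infty}\|q_k\|.
  \end{equation}
\end{lemma}
\begin{proof}
  \emph{Step 1: Weak limits.} By~\eqref{eq:bound} with $\varphi=u_k$ and the Poincar\'e inequality, $u_k$ is bounded in $U$. We pass to a subsequence such that $u_k\to u$ weakly in $U$ and strongly in $L^2(\Omega)$, and such that $q_k\wto\hat q\in\Qad$ and $\sigma_k:=q_k\nabla u_k\wto\sigma$ in $L^2$. For $\eta\in C^\infty(\R^d)$, the product rule yields
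  \[
    (\eta\sigma_k,\nabla(u_k-u))
    =\bigl(\sigma_k,\nabla(\eta(u_k-u))\bigr)-\bigl(\sigma_k,(u_k-u)\nabla\eta\bigr).
  \]
  By~\eqref{eq:bound}, the right-hand side is of order $\|u_k-u\|$. Therefore
  \begin{equation}\label{eq:energy}
    (\eta\sigma_k,\nabla u_k)\to(\eta\sigma,\nabla u).
  \end{equation}

  \emph{Step 2: A pointwise inequality.} Put
  \[
    b_k:=q_k-q_{\min}I,\quad b:=\hat q-q_{\min}I,\quad
    \tau:=\sigma-q_{\min}\nabla u,\quad s:=\tau\cdot\nabla u,
  \]
  so that $b_k\wto b$ and $b_k\nabla u_k\wto\tau$. Let $\eta\ge0$ be smooth and $\xi\in\R^d$. Since $b_k$ is symmetric and positive semidefinite,
  \begin{align*}
    0&\le\int_\Omega\eta\,b_k(\nabla u_k-\xi)\cdot(\nabla u_k-\xi)\dx\\
     &=\int_\Omega\eta\,\bigl(\sigma_k\cdot\nabla u_k-q_{\min}|\nabla u_k|^2
       -2\,b_k\nabla u_k\cdot\xi+b_k\xi\cdot\xi\bigr)\dx.
  \end{align*}
  We take the limit superior, using~\eqref{eq:energy} for the first term, weak lower semicontinuity of $\int_\Omega\eta|\nabla\cdot|^2\dx$ for the second, and weak convergence for the other two. This gives
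  \[
    0\le\int_\Omega\eta\,(s-2\,\tau\cdot\xi+b\xi\cdot\xi)\dx.
  \]
  As $\eta\ge0$ is arbitrary, $s-2\,\tau\cdot\xi+b\xi\cdot\xi\ge0$ a.e. Outside a single null set, this holds for all rational $\xi$, and then for all $\xi$ by continuity. Replacing $\xi$ by $t\xi$, $t\in\R$, we obtain a nonnegative polynomial in $t$ of degree at most two. Its constant term and its discriminant show that, a.e.\ in $\Omega$,
  \begin{equation}\label{eq:CS}
    s\ge0\qquad\text{and}\qquad(\tau\cdot\xi)^2\le s\,(b\xi\cdot\xi)\quad\forall\xi\in\R^d.
  \end{equation}
  In particular, $\tau=0$ a.e.\ on $\{s=0\}$.

  \emph{Step 3: The coefficient.} Define the measurable symmetric matrix field
  \begin{equation}\label{eq:q}
    q:=q_{\min}I+\frac{\tau\otimes\tau}{s}\ \text{ on }\{s>0\},\qquad
    q:=q_{\min}I\ \text{ elsewhere}.
  \end{equation}
  In both cases $q\nabla u=q_{\min}\nabla u+\tau=\sigma$ a.e., so~\eqref{eq:conv} follows from Step~1 with $\eta=1$. By~\eqref{eq:CS},
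  \[
    q_{\min}I\preccurlyeq q\preccurlyeq q_{\min}I+b=\hat q\preccurlyeq q_{\max}I,
  \]
  and thus $q\in\Qad$. Finally, the Frobenius product of two positive semidefinite matrices is nonnegative. Hence $(q,\hat q-q)\ge0$, which is the first inequality in~\eqref{eq:norm}. The second follows by the Cauchy--Schwarz inequality.
\end{proof}

\subsection{Existence of Minimizers}
We can now prove~\cite[Theorem~2.2]{HKNSWW}.

\begin{theorem}\label{thm:existence}
  Under the assumptions of Section~2.1, problem~\eqref{eq:P} has a global minimizer.
\end{theorem}
\begin{proof}
  Feasible pairs exist and $J$ is bounded from below, so let $(q_k,u_k)$ be a minimizing sequence. By Lemma~\ref{lem:flux}, it satisfies~\eqref{eq:bound}. Take the subsequence and the pair $(q,u)$ from Lemma~\ref{lem:limit}. Then $u\in K$, and~\eqref{eq:conv} allows us to pass to the limit in
  \begin{equation}\label{eq:VIk}
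    (q_k\nabla u_k,\nabla v)-(q_k\nabla u_k,\nabla u_k)\ge(f,v-u_k)\quad\forall v\in K.
  \end{equation}
  Hence $(q,u)$ is feasible. By~\eqref{eq:norm} and the lower semicontinuity of $j$, we have $J(q,u)\le\liminf_kJ(q_k,u_k)$, so $(q,u)$ is optimal.
\end{proof}

\section{Strong Convergence and Regularization}\label{sec:strong}
The proof of the existence theorem is complete at this point. We now show that the same construction gives strong convergence, without recourse to optimality conditions.

\subsection{Minimizing Sequences}
The following observation will be used twice.

\begin{lemma}\label{lem:strong}
  If the subsequence in Lemma~\ref{lem:limit} satisfies $\limsup_kJ(q_k,u_k)\le J(q,u)$, then $(q_k,u_k)\to(q,u)$ strongly in $Q\times U$.
\end{lemma}
\begin{proof}
  Since $j(u)\le\liminf_kj(u_k)$ and $\alpha>0$, we have $\limsup_k\|q_k\|\le\|q\|$. Together with~\eqref{eq:norm}, this gives
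  \[
    \|q_k-q\|^2=\|q_k\|^2-2(q,q_k)+\|q\|^2\to0.
  \]
  As the $q_k$ are uniformly bounded, $q_k\nabla u\to q\nabla u$ in $L^2$ by dominated convergence. Using~\eqref{eq:bound} with $\varphi=u_k-u$, we conclude that
  \[
    q_{\min}\|\nabla(u_k-u)\|^2\le C\|u_k-u\|-(q_k\nabla u,\nabla(u_k-u))\to0.\qedhere
  \]
\end{proof}

\begin{proposition}\label{prop:structure}
  Every minimizing sequence of~\eqref{eq:P} has a subsequence that converges strongly in $Q\times U$ to a global minimizer. For every global minimizer $(\bar q,\bar u)$, the matrix $\bar q-q_{\min}I$ has rank at most one a.e., and it vanishes a.e.\ on the contact set $\{\bar u=\psi\}$.
\end{proposition}
\begin{proof}
  Lemma~\ref{lem:strong} applies to the subsequence in the proof of Theorem~\ref{thm:existence}, which proves the first claim. For the constant sequence $(\bar q,\bar u)$, it shows that $\bar q$ is the field~\eqref{eq:q}. On the contact set, $\nabla\bar u=0$ and hence $s=0$ a.e.
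\end{proof}

\subsection{The Regularized Problem}
Let $d\le3$, so that $U\subset L^6(\Omega)$. As in~\cite[Section~4]{HKNSWW}, we set $r(\gamma;u):=\gamma\max(u-\psi,0)^3\in L^2(\Omega)$ for $\gamma>0$ and consider
\begin{equation}\label{eq:Pg}\tag{P$_\gamma$}
  \begin{aligned}
    \min&\;J(q,u)\quad\text{over }(q,u)\in\Qad\times U\\
    &\text{s.t.}\;(q\nabla u,\nabla\varphi)+(r(\gamma;u),\varphi)=(f,\varphi)\quad\forall\varphi\in U.
  \end{aligned}
\end{equation}
The constraint is the Euler--Lagrange equation of a strictly convex, coercive $C^1$-functional, and so it has a unique solution $u=S_\gamma(q)$.

\begin{theorem}\label{thm:reg}
  In addition to the assumptions of Section~2.1, let $d\le3$ and let $j$ be continuous on $U$. Then~\eqref{eq:Pg} has a global minimizer for every $\gamma>0$. If $\gamma_k\to\infty$ and $(q_k,u_k)$ is a global minimizer for $\gamma=\gamma_k$, then a subsequence converges to a global minimizer of~\eqref{eq:P}, strongly in $L^p(\Omega;\R^{d\times d}_{\text{sym}})\times U$ for every $1\le p<\infty$.
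\end{theorem}
\begin{proof}
  Let $u=S_\gamma(q)$ and $r_n:=\min(r(\gamma;u),n)$, $n\in\mathbb N$. This is a nondecreasing Lipschitz function of $u$ that vanishes for $u=0$. Hence $r_n\in U$ and $q\nabla u\cdot\nabla r_n\ge0$. Testing with $r_n$ gives $\|r_n\|^2\le(r(\gamma;u),r_n)\le(f,r_n)$, and $n\to\infty$ yields
  \begin{equation}\label{eq:r}
    \|r(\gamma;u)\|\le\|f\|.
  \end{equation}
  Consequently, all regularized states satisfy~\eqref{eq:bound} with $C=2\|f\|$.

  For fixed $\gamma$, apply Lemma~\ref{lem:limit} to a minimizing sequence. The embedding $U\subset L^3(\Omega)$ is compact, so $r(\gamma;u_k)\to r(\gamma;u)$ in $L^1(\Omega)$, and weakly in $L^2(\Omega)$ by~\eqref{eq:r}. Thus $(q,u)$ is feasible by~\eqref{eq:conv} and optimal by~\eqref{eq:norm}.

  Now let $\gamma_k\to\infty$. For any $q_k\in\Qad$ and $u_k=S_{\gamma_k}(q_k)$, the pair $(q,u)$ from Lemma~\ref{lem:limit} is feasible for~\eqref{eq:P}. Indeed, \eqref{eq:r} gives $\max(u_k-\psi,0)\to0$ in $L^6(\Omega)$, whence $u\in K$. Moreover, $r(\gamma_k;u_k)(v-u_k)\le0$ for $v\in K$, so that~\eqref{eq:VIk} holds and passes to the limit as before.

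  We apply this first to $(\bar q,w_k)$, where $(\bar q,\bar u)$ is a global minimizer of~\eqref{eq:P} and $w_k:=S_{\gamma_k}(\bar q)$. Along a subsequence, we obtain a feasible pair $(\tilde q,w)$. Here $\tilde q\nabla w=\bar q\nabla w$, since both sides are the weak limit of $\bar q\nabla w_k$. Hence $w=S(\bar q)=\bar u$, and the convergence of the energies in~\eqref{eq:conv} shows that $w_k\to\bar u$ strongly in $U$.

  Finally, we apply it to the minimizers $(q_k,u_k)$ and pass to a further subsequence, with feasible limit $(q,u)$. By their optimality and the continuity of $j$,
  \[
    \limsup_kJ(q_k,u_k)\le\lim_kJ(\bar q,w_k)=J(\bar q,\bar u)\le J(q,u).
  \]
  Lemma~\ref{lem:strong} gives strong convergence in $Q\times U$, and therefore $J(q,u)=J(\bar q,\bar u)$. Convergence in $L^p$ follows from the uniform bound on $q_k$.
\end{proof}

\section{Summary and Outlook}\label{sec:outlook}
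We proved the existence theorem of~\cite{HKNSWW} in full, by replacing the H-limit with the explicit coefficient~\eqref{eq:q}. This coefficient depends on the state and is in general not an H-limit of the controls. The argument exploits that there is one scalar state and that the control cost is monotone with respect to $\preccurlyeq$ on $\Qad$. In its present form, it does not cover a cost $\|q-q_d\|^2$ with a general reference coefficient $q_d$. We have not revisited the directional differentiability of $S$, which is deduced in~\cite{HKNSWW} from the theorem of Mignot~\cite{Mignot} and does not involve H-convergence. Nor have we addressed the convergence of the states in $W^{1,p}$ with $p>2$, the adjoint states, or the limiting optimality system, for which we refer to~\cite{HKNSWW,SW}.

\end{document}
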